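# One Projection for Every Labelling: Uniform Bayes Error Guarantees for Gaussian Random Projection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for compressive classification usually fix the labels and then average over the projection. We show that, for Gaussian projections and the Bayes error, the order can be reversed.

Fix any distribution on $\mathbb R^d$ and draw one Gaussian matrix with $K$ rows. Let an adversary who has seen the matrix choose a labelling with any finite number of classes. In expectation, the Bayes error of the projected data exceeds that of a fresh $k$-dimensional Gaussian projection by $O(\sqrt{k/K})$. In the worst case no linear map has a better rate. A relative bound also holds: if $K\ge Ck\gamma^{-2}\log(2k/(\gamma\delta))$, then with probability $1-\delta$ every labelling has Bayes error at most $1+\gamma$ times its benchmark, plus $\delta$. The projections are noiseless, and we make no assumption on moments, margins or class shapes.

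It follows that every distribution has a deterministic, label-free projection that inherits the average-case guarantees of random projection. This addresses a question of Durrant and Kabán. The deterministic statement is one of existence, not of efficient computation.

**Categories and Subject Descriptors:** I.5.1 [Pattern Recognition]: Models—*Statistical*

**General Terms:** Theory

**Keywords:** Random Projection, Compressed Learning, Bayes Error, Uniform Guarantees

## 1. INTRODUCTION

Random projection allows data to be compressed before anyone knows what they will be used for. The usual analysis does not quite cover this use. It fixes a classification problem and shows that most matrices are good for that problem.

Durrant and Kabán [6] gave such an analysis for Fisher's Linear Discriminant (FLD), and found that the required dimension is logarithmic in the number of classes. They asked, in their Section 4.4.1, whether a deterministic projection that ignores the labels can have a non-trivial guarantee. Such a projection is the same for all labellings of the data, so it must serve all of them at once. Averaging does not provide one, because each labelling has its own set of bad matrices and there are infinitely many labellings.

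In this paper we prove that a single Gaussian matrix with $O(k/\gamma^2)$ rows is typically, for all labellings at once, within $\gamma$ of the average $k$-row Gaussian matrix in Bayes error. The data distribution is arbitrary, but is fixed before the matrix is drawn. The number of rows does not depend on the ambient dimension or on the number of classes. With one further logarithmic factor the comparison becomes relative, and so covers very small errors too.

Earlier guarantees are of two kinds. Those of the first kind concern one fixed problem. They include bounds for FLD [6, 9], halfspaces [10], Gaussian mixtures [15], separated convex sets [2] and ensembles [3].

Those of the second kind are uniform, but concern a particular geometric quantity. Arriaga and Vempala [1] preserve the inner products of a finite sample, at a cost that grows with its size. The closest result in spirit is that of Makarychev, Makarychev and Razenshteyn [13], who preserve the clustering cost of every partition into a bounded number of parts. Clustering cost does not control the Bayes error.

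Uzan and Weinberger [19] study a game in which a representation is chosen first and a task second. They solve it for linear tasks and predictors, where randomised representations are strictly better than deterministic ones. Our theorem bounds the advantage of Gaussian randomisation for arbitrary bounded tasks and arbitrary predictors. We know of no published result that does so.

Sections 2 and 3 set up the problem. Section 4 contains the results, and the appendix proves the main technical lemma.

## 2. THE SUPERVISED LEARNING PROBLEM

Let $P$ be a Borel probability measure on $\mathbb R^d$ and let $X\sim P$. A *labelling* is a random variable $Y$, jointly distributed with $X$, that takes finitely many values. For an observation $O$, the Bayes error is
$$\operatorname{Err}(Y\mid O)=\inf_h\Pr[h(O)\ne Y].$$

A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. Our benchmark is $\operatorname{Err}(Y\mid G,GX)$, where $G$ is a $k\times d$ Gaussian matrix independent of $(X,Y)$. This is the Bayes error after projection, averaged over $G$. It is at most the average error of any classifier applied to $GX$, including FLD.

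We compare it with $\operatorname{Err}(Y\mid RX)$, in which the $K\times d$ matrix $R$ is held fixed. The labelling may depend on $R$.

## 3. THE REGRET OF A PROJECTION

Squared loss is easier to work with. Let $\mathcal F$ be the class of Borel maps from $\mathbb R^d$ to the unit ball of a Euclidean space of any finite dimension. Write
$$\operatorname{mse}(f\mid O)=\mathrm E\,\big|f(X)-\mathrm E[f(X)\mid O]\big|^2 .$$
For $\theta\in(0,1]$ define
$$\operatorname{reg}_\theta(P,R)=\sup_{f\in\mathcal F}\big\{\theta\operatorname{mse}(f\mid RX)-\operatorname{mse}(f\mid G,GX)\big\}\in[0,1].$$

The regret is unchanged by translating or dilating $P$. Suprema over $f$ or over labellings can be restricted to countable dense families, so they are measurable in $R$. Bounded continuous predictors are dense in $L^2$, so for each $f$ and any random vector $V$,
$$\limsup_{\tau\to0}\operatorname{mse}(f\mid G,GX+\tau V)\le\operatorname{mse}(f\mid G,GX).\tag{3.1}$$

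## 4. RESULTS

### 4.1 Roadmap

The main results are Theorem 4.7, for squared loss, and Theorem 4.8, for classification.

#### 4.1.1 Structure of proof

We first use some rows of $R$ to reduce an arbitrary distribution to one that is bounded and has no small heavy clusters. We then exchange the rows of $G$, one at a time, for randomly selected rows of $R$. Only a fraction of $R$ is in use at any stage, so the unused rows are independent of the current posterior. This lets us prove each exchange for all $f$ at once, with an error that does not depend on $f$.

Several ingredients have precedents. The reduction combines Frostman-type density bounds [14] with a posterior-sampling argument similar to that of [8]. Analysing one measurement at a time through a conditional central limit theorem comes from Reeves and Pfister [17] and Reeves [16]. We also use the small-ball method [11] and a Poisson interpolation in the style of [7].

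**Table 1: Notation**

| Object | Symbol |
|---|---|
| Data distribution | $P$ |
| Benchmark and retained projections | $G$ ($k$ rows), $R$ ($K$ rows) |
| Largest power of two with $5n\le K$ | $n$ |
| Closed Euclidean ball | $B(x,t)$ |
| Positive absolute constants, varying between lines | $C,c$ |

### 4.2 Preliminaries

#### 4.2.1 From squared loss to classification

**Lemma 4.1.** *Let $\gamma\in(0,1]$ and $1-\gamma^2/4\le\theta\le1$. For every matrix $R$ and every labelling,*
$$\operatorname{Err}(Y\mid RX)\le(1+\gamma)\operatorname{Err}(Y\mid G,GX)+\frac4\gamma\operatorname{reg}_\theta(P,R).$$

*Proof.* Identify the labels with standard basis vectors. Put $\eta=\mathrm E[Y\mid X]$, $\eta_R=\mathrm E[\eta\mid RX]$ and $\zeta=\eta-\eta_R$. Let $h=h(G,GX)$ be the Bayes classifier for the benchmark. Its error is $1-\mathrm E\langle\eta,h\rangle$, while
$$\operatorname{Err}(Y\mid RX)=1-\mathrm E\max_y(\eta_R)_y\le1-\mathrm E\langle\eta_R,h\rangle.$$
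So the difference of the two errors is at most $\mathrm E\langle\zeta,h\rangle$.

Take $t=1/\gamma$ and $f=\eta+t\zeta$. Then $|f|^2\le2(1+t)^2$ and $\operatorname{mse}(f\mid RX)=(1+t)^2\mathrm E|\zeta|^2$. Also,
$$\operatorname{mse}(f\mid G,GX)\le\mathrm E|f-h|^2=\mathrm E|\eta-h|^2+(2t+t^2)\mathrm E|\zeta|^2-2t\,\mathrm E\langle\zeta,h\rangle .$$
Our assumption gives $\theta(1+t)^2\ge2t+t^2$. Hence
$$2t\,\mathrm E\langle\zeta,h\rangle\le\mathrm E|\eta-h|^2+2(1+t)^2\operatorname{reg}_\theta(P,R).$$
Finally, $\mathrm E|\eta-h|^2\le\mathrm E|Y-h|^2=2\operatorname{Err}(Y\mid G,GX)$ and $(1+t)^2/t\le4/\gamma$. ∎

#### 4.2.2 Reduction to diffuse distributions

Call a probability measure $\nu$ *$n$-diffuse* if it is supported on the unit ball and $\nu(B(x,t))\le(2^{19}t)^n$ for all $x$ and $t$.

**Lemma 4.2.** *Let $R$ and $R_1$ be Gaussian with $5n$ and $3n$ rows. For every $P$ and $\theta$,*
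$$\mathrm E\operatorname{reg}_\theta(P,R)\le\sup_\nu\mathrm E\operatorname{reg}_\theta(\nu,R_1)+96e^{-n},$$
*where the supremum is over $n$-diffuse measures in all finite dimensions.*

*Proof.* **Step 1: smoothing.** Replace $X$ by $(X,\tau W)$ with $W\sim\mathcal N(0,I_n)$, and extend $R$ and $G$ by Gaussian columns. For functions of $X$ alone, this cannot decrease the first mean squared error in the regret. By (3.1) and Fatou's lemma, it suffices to prove the bound for each $\tau>0$. We may therefore assume that $P(B(x,t))\le2^Jt^n$ for all $x,t$ and some integer $J$.

**Step 2: cells.** Put $\Omega_j=\mathbb R^d$ for $j\ge J$. For $j=J,J-1,\dots$, choose a maximal disjoint family of Borel sets $T\subseteq\Omega_j$ such that each lies in some ball $B(z_T,r_T)$ with $r_T>0$ and
$$P(T)>2^{j-1}r_T^n.$$
Call these the *cells of level $j$*. The family is countable, and we obtain $\Omega_{j-1}$ by removing its members from $\Omega_j$. By maximality,
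$$P(\Omega_i\cap B(x,t))\le2^it^n\quad\text{for all }i,x,t.\tag{4.1}$$
In particular the cells cover almost every point. Let $\ell(x)$ be the level of the cell containing $x$.

**Step 3: locating $X$.** Split $R$ into $R_0$, with $2n$ rows, and $R_1$. Let $X'$ be a conditionally independent copy of $X$ given $(R_0,R_0X)$, and let $S$ be the cell containing $X'$. Then $(X,X')$ is exchangeable, $R_0X=R_0X'$, and each of $X,X'$ is independent of $R_0$.

For a cell $T$ of level $j$, let
$$H_T=\{x:|R_0(x-z_T)|^2\le8nr_T^2\}.$$
Chernoff bounds for $\chi^2_{2n}$ give
$$\Pr[X'\notin H_S]\le e^{-n},\qquad\Pr[x\in H_T]\le(4r_T/|x-z_T|)^{2n}.$$
Sum the second bound over dyadic annuli, using (4.1) and $r_T^n<2^{1-j}P(T)$. For $s\ge4$ this gives
$$\mathrm E\,P\big((\Omega_i\cap H_T)\setminus B(z_T,sr_T)\big)\le4\cdot2^{i-j}(32/s)^nP(T).\tag{4.2}$$
Taking $s=4$ and adding the central ball,
$$\mathrm E\,P(\Omega_i\cap H_T)\le6\cdot2^{i-j}8^nP(T).\tag{4.3}$$

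If $X'\in H_S$ then $X\in H_S$. For any fixed set $A$, we also have $\Pr[S=T,\ X\in A\cap H_T]\le\mathrm E\,P(A\cap H_T)$. So (4.3) with $i=j-5n$, summed over $T$, yields
$$\Pr[\ell(X)\le\ell(X')-5n]\le7e^{-n}.$$
By exchangeability, the same bound holds for $\Pr[\ell(X)\ge\ell(X')+5n]$. Now apply (4.2) with $i=j+5n$ and $s=2^{12}$. It shows that the event
$$E=\{\ell(X)\le\ell(X')+5n,\ \ |X-z_S|\le2^{12}r_S\}$$
fails with probability at most $12e^{-n}$.

Remove from $E$ the outcomes on which $\Pr[E\mid R_0,S]<1/2$. This at most doubles the failure probability.

**Step 4: conditioning.** Fix $R_0$ and put $\pi_T=\Pr[S=T,E\mid R_0]$. If $\pi_T>0$, then $\pi_T\ge P(T)/2$. In that case let $\nu_T$ be the law of $X$ given $R_0$, $S=T$ and $E$. It is supported on $B(z_T,2^{12}r_T)$, and by (4.1),
$$\nu_T(B(x,t))\le\frac{2^{j+5n}t^n}{P(T)/2}\le(128t/r_T)^n.$$
So $\nu_T$ is $n$-diffuse after translation and dilation.

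The cell $S$ can be generated from $R_0X$ using independent randomness. Predicting as though $E$ always held therefore gives
$$\operatorname{mse}(f\mid RX)\le\sum_T\pi_T\operatorname{mse}_{\nu_T}(f\mid R_1X)+4\Pr[E^c\mid R_0].$$
Revealing $S$ and $\mathbf 1_E$ to the benchmark gives
$$\operatorname{mse}(f\mid G,GX)\ge\sum_T\pi_T\operatorname{mse}_{\nu_T}(f\mid G,GX).$$
Subtract, take the supremum over $f$, and average, using the independence of $R_1$ and $R_0$. ∎

### 4.3 Tools from probability and matrix analysis

Write $\varphi_V$ for the $\mathcal N(0,V)$ density and $\varphi_\Gamma$ for the bivariate $\mathcal N(0,\Gamma)$ density.

**Lemma 4.3.** *Let $\Gamma$ be a positive definite $2\times2$ matrix and let $D=\Gamma_{11}+\Gamma_{22}-2\Gamma_{12}$. Then $\det\Gamma\le\Gamma_{11}D$ and $\int\varphi_\Gamma(t,t)\,dt=(2\pi D)^{-1/2}$. If $VD>\det\Gamma$, then*
$$\int\frac{\varphi_\Gamma(t,t)}{\varphi_V(t)}\,dt=\sqrt V\,\big(D-\det\Gamma/V\big)^{-1/2}.$$

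*Proof.* We have $\Gamma_{11}D-\det\Gamma=(\Gamma_{11}-\Gamma_{12})^2$. The integrals follow from $\varphi_\Gamma(t,t)=(2\pi\sqrt{\det\Gamma})^{-1}\exp(-t^2D/(2\det\Gamma))$. ∎

**Lemma 4.4** (Matrix Bernstein inequality, [18], Theorem 7.7.1)**.** *Let $M_i$ be finitely many independent, centred, symmetric random matrices with $\lambda_{\max}(M_i)\le1$ and $\sum_i\mathrm EM_i^2\preceq U$. For $t\ge\|U\|^{1/2}+1/3$,*
$$\Pr\Big[\lambda_{\max}\Big(\sum_iM_i\Big)\ge t\Big]\le4\,\frac{\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{t^2/2}{\|U\|+t/3}\Big).$$

### 4.4 Exchanging one row

Let $X\sim\nu_0$, where $\nu_0$ is $n$-diffuse, and fix $\tau\in(0,1]$. A *reading* of a row $g$ at noise level $\sigma$ is the pair $(g,\ g\cdot X+\sigma W)$, with a fresh $W\sim\mathcal N(0,1)$. It is *coarse* if $\sigma=1$ and *fine* if $\sigma=\tau$. No constant below depends on $\tau$.

For a small absolute constant $t_0\in(0,1]$, call a measure $\nu$ *regular* if
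$$\iint_{|x-x'|\le t_0}|x-x'|^{-3}\,d\nu\,d\nu\le e^{-n}.\tag{4.4}$$

**Lemma 4.5.** *The constant $t_0$ can be chosen so that the following holds. After at most $3n$ coarse and at most $n/2-3$ fine readings of independent Gaussian rows, the posterior of $X$ is regular with probability at least $1-2e^{-n}$.*

*Proof.* Given the rows, let $L(y\mid x)$ be the likelihood of the observed values, and let $p(y)=\int L(y\mid x)\,d\nu_0(x)$. Let $\omega$ be the $\mathcal N(0,4I)$ density. The event $p(y)<e^{-n}\omega(y)$ has probability at most $e^{-n}$.

By Bayes' rule, the expectation of the left side of (4.4) over the complementary event is at most
$$e^n\iint_{|x-x'|\le t_0}|x-x'|^{-3}\ \mathrm E_{\rm rows}\!\int\frac{L(y\mid x)L(y\mid x')}{\omega(y)}\,dy\ d\nu_0\,d\nu_0 .\tag{4.5}$$

The inner expectation factorises over the readings. Each factor is the integral in Lemma 4.3 with $V=4$, $\Gamma_{11}\le2$ and $D=|x-x'|^2+2\sigma^2$, so it is at most $\sqrt{8/D}$. This is at most $2$ for a coarse reading and at most $3/|x-x'|$ for a fine one.

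By diffuseness, (4.5) is therefore at most
$$(8\sqrt3\,e)^n\iint_{|x-x'|\le t_0}|x-x'|^{-n/2}\,d\nu_0\,d\nu_0\le2\big(8\sqrt3\,e\,2^{19}\sqrt{t_0}\big)^n.$$
Choose $t_0$ to make this at most $e^{-2n}$, and apply Markov's inequality. ∎

Name the rows of $R_1$ as $u_1,\dots,u_{2n},v_1,\dots,v_n$. For $\beta\in[0,1/8]$, let $I$ contain each of $1,\dots,n$ independently with probability $\beta$. For $0\le a\le k$, the observation $O_{a,\beta}$ consists of $I$, fine readings of the first $a$ rows of $G$, and one of the following.

- **Scheme A** ($\sigma=1$): coarse readings of $v_i$ for $i\in I$, and of $u_1,\dots,u_N$. Here $N$ is observed and is uniform on $\{n+1,\dots,2n\}$.
- **Scheme B** ($\sigma=\tau$): fine readings of $v_i$ for $i\in I$.

Let $\nu$ be the posterior given $O_{a,\beta}$. The value of reading one further row $g$ is
$$\operatorname{gain}_\sigma(g)=\mathrm E_\nu\big|\mathrm E_\nu[f(X)\mid g\cdot X+\sigma W]-\mathrm E_\nu f\big|^2\le1.$$
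Write $\operatorname{Var}_\nu f=\mathrm E_\nu|f-\mathrm E_\nu f|^2$.

**Lemma 4.6** (Exchange lemma)**.** *There is an absolute constant $C_1\ge1$ with the following property. Let $n\ge16$ be a power of two and let $a<k\le n/16$. There is a function $Z\ge0$ of $(O_{a,\beta},R_1)$ such that, for all $f\in\mathcal F$ simultaneously and $g\sim\mathcal N(0,I)$,*
$$\mathrm E_g\operatorname{gain}_\tau(g)\le\frac{C_1}n\sum_{i\notin I}\operatorname{gain}_\sigma(v_i)+\lambda\operatorname{Var}_\nu f+Z.\tag{4.6}$$
*In Scheme A this holds with $\lambda=0$ and $\mathrm EZ\le C/n$. In Scheme B it holds for any given $\lambda\in(0,1/2]$, with $\mathrm EZ\le C\lambda^{-1}e^{-c\lambda n}$. These expectations include the average over $R_1$.*

The proof is in the appendix.

### 4.5 Main result: one projection serves every labelling

**Theorem 4.7.** *Let $P$ be any Borel probability measure on $\mathbb R^d$, and let $R$ be a $K\times d$ Gaussian matrix. For all $k,K\ge1$ and $\varepsilon\in(0,1/2]$,*
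$$\mathrm E\operatorname{reg}_1(P,R)\le\frac{Ck}K,\qquad\mathrm E\operatorname{reg}_{1-\varepsilon}(P,R)\le\frac{Ck^2}\varepsilon\,e^{-c\varepsilon K/k}.$$

**Theorem 4.8.** *In the same setting, let $\gamma,\delta\in(0,1]$.*

*(a) With suprema over all labellings of $P$,*
$$\mathrm E_R\sup_Y\big\{\operatorname{Err}(Y\mid RX)-\operatorname{Err}(Y\mid G,GX)\big\}\le C\sqrt{k/K},$$
$$\mathrm E_R\sup_Y\big\{\operatorname{Err}(Y\mid RX)-(1+\gamma)\operatorname{Err}(Y\mid G,GX)\big\}\le\frac{Ck}{\gamma K}.$$

*(b) If $K\ge Ck\gamma^{-2}\log\frac{2k}{\gamma\delta}$, then with probability at least $1-\delta$ over $R$, every labelling satisfies*
$$\operatorname{Err}(Y\mid RX)\le(1+\gamma)\operatorname{Err}(Y\mid G,GX)+\delta.$$

*Proof of Theorem 4.7.* Both bounds are trivial if $K\le C'k$ for an absolute constant $C'$. So assume $k\le n/(32C_1)$. Deleting rows of $R$ can only increase the regret. By Lemma 4.2, it therefore suffices to treat an $n$-diffuse $\nu_0$ and the matrix $R_1$. We use Scheme A with $\lambda=0$ for the first bound, and Scheme B with $\lambda=\varepsilon/k$ for the second.

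**Step 1: a differential inequality.** Hold $R_1$ and $f$ fixed, and put $\Phi_a(\beta)=\operatorname{mse}(f\mid O_{a,\beta})$. This is a polynomial in $\beta$. The law of total variance and differentiation in $\beta$ give
$$\Phi_a-\Phi_{a+1}=\mathrm E\big[\mathrm E_g\operatorname{gain}_\tau(g)\mid R_1\big],$$
$$-\Phi_a'=\frac1{1-\beta}\,\mathrm E\Big[\sum_{i\notin I}\operatorname{gain}_\sigma(v_i)\ \Big|\ R_1\Big]\ge0.$$
Put $Z_a(\beta)=\mathrm E[Z\mid R_1]$, which does not depend on $f$. For $a<k$, (4.6) yields
$$(1-\lambda)\Phi_a-\Phi_{a+1}\le-\frac{C_1}n\Phi_a'+Z_a.\tag{4.7}$$

**Step 2: interpolation.** Let $s_0=n/(16C_1)$. For $0\le s\le s_0$, put $\beta(s)=2C_1(s_0-s)/n$, which lies in $[0,1/8]$. Let $q_a(s)$ be the probability that $\min\{k,\operatorname{Poisson}(s)\}=a$, and let $w_a=(1-\lambda)^{k-a}$. Define
$$\Psi(s)=\sum_{a=0}^kq_a(s)\,w_a\,\Phi_a(\beta(s)).$$
Then
$$\Psi'=-\sum_{a<k}q_aw_{a+1}\big[(1-\lambda)\Phi_a-\Phi_{a+1}\big]-\frac{2C_1}n\sum_{a\le k}q_aw_a\Phi_a'.$$
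Since $w_{a+1}\le\min\{1,2w_a\}$, inequality (4.7) implies
$$\Psi'(s)\ge-\sum_{a<k}q_a(s)Z_a(\beta(s)).$$

**Step 3: the endpoints.** The observation $O_{0,\beta}$ can be generated from $R_1X$. Hence
$$\Psi(0)\ge(1-k\lambda)\operatorname{mse}(f\mid R_1X).$$
Since $k\le s_0/2$, the Poisson lower-tail bound gives
$$\Psi(s_0)\le\operatorname{mse}(f\mid G,GX+\tau W)+e^{-s_0/8},$$
where now $W\sim\mathcal N(0,I_k)$. Therefore, for every $f$,
$$(1-k\lambda)\operatorname{mse}(f\mid R_1X)-\operatorname{mse}(f\mid G,GX+\tau W)\le e^{-s_0/8}+\sum_{a<k}\int_0^{s_0}q_a(s)Z_a(\beta(s))\,ds.$$

The right side does not involve $f$. Take the supremum over $f$ and then average over $R_1$, using $\int_0^\infty q_a(s)\,ds=1$ for $a<k$. The result is at most $e^{-s_0/8}$ plus $k$ times the bound on $\mathrm EZ$ in Lemma 4.6.

Finally let $\tau\to0$, using (3.1) and Fatou's lemma. Since $n>K/10$, both bounds follow. ∎

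*Proof of Theorem 4.8.* Lemma 4.1 with $\theta=1$ and Theorem 4.7 give the second inequality in (a). The first is trivial for $k>K$, and otherwise follows by taking $\gamma=\sqrt{k/K}$.

For (b), take $\theta=1-\gamma^2/4$. By Markov's inequality,
$$\Pr\big[4\operatorname{reg}_\theta(P,R)/\gamma>\delta\big]\le Ck^2\gamma^{-3}\delta^{-1}e^{-c\gamma^2K/k},$$
and this is at most $\delta$ for the stated $K$. ∎

#### 4.5.1 Comment: other projections

Part (a) is not a general property of matrices with independent rows. Suppose the rows of both matrices are random coordinate vectors, and let $P$ be uniform on $\{\pm1\}^{2k}$. With $K=\lfloor k\log k\rfloor$, some coordinate is missed by $R$ with probability tending to one.

Use that coordinate as the label. The error from $RX$ is $1/2$, whereas the benchmark reads the label with probability at least $1-e^{-1/2}$. So the gap stays constant although $k/K\to0$.

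### 4.6 Bound on the projected dimensionality and discussion

**Corollary 4.9.** *For every $P$, $k$ and $\gamma\in(0,1]$, there is a deterministic matrix $R$, depending on nothing else and having $O(k/\gamma^2)$ rows, such that*
$$\operatorname{Err}(Y\mid RX)\le\operatorname{Err}(Y\mid G,GX)+\gamma\quad\text{for every labelling.}$$
*Likewise, for $\delta\in(0,1/2]$, some deterministic matrix with $O(k\gamma^{-2}\log\frac{2k}{\gamma\delta})$ rows satisfies the inequality in Theorem 4.8(b) for every labelling.*

This follows by selecting a realisation of $R$. Any upper bound on the average error of a classifier after Gaussian projection bounds the benchmark. It therefore transfers to the Bayes error under one fixed matrix, for all labellings that satisfy its hypotheses.

A deterministic matrix must be allowed to depend on $P$. Otherwise $P$ could consist of two points whose difference lies in the kernel. The next result shows that dependence on $P$ cannot improve the worst-case rate.

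**Proposition 4.10.** *Let $k\le K$, $d=K+1$ and $P=\mathcal N(0,I_d)$. For every $K\times d$ matrix $R$ there is a binary labelling with*
$$\operatorname{Err}(Y\mid RX)=\frac12,\qquad\operatorname{Err}(Y\mid G,GX)\le\frac12-\frac1\pi\sqrt{\frac k{3d}}.$$

*Proof.* Take a unit vector $z\in\ker R$ and let $Y=\operatorname{sign}(z\cdot X)$. This is independent of $RX$.

Let $\varrho$ be the length of the projection of $z$ onto the row space of $G$. Given $G$, the Bayes error is $\arccos(\varrho)/\pi\le1/2-\varrho/\pi$. We have $\mathrm E\varrho^2=k/d$ and $\mathrm E\varrho^4\le3k^2/d^2$. Hölder's inequality then gives
$$\mathrm E\varrho\ge(\mathrm E\varrho^2)^{3/2}(\mathrm E\varrho^4)^{-1/2}\ge\sqrt{k/(3d)}.\qquad∎$$

Thus the worst-case excess error of the best label-free linear map has order exactly $\sqrt{k/K}$, and a Gaussian matrix attains this order without seeing the data. The same example shows that the factor $k/\gamma^2$ in Theorem 4.8(b) is necessary when $\delta\le\gamma$ and $\gamma$ is small.

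### 4.7 A complement for FLD

FLD need not attain the Bayes error when the classes are not Gaussian. For the sub-Gaussian classes allowed in [6], an elementary argument gives a deterministic guarantee for FLD itself. Its packing step is familiar from list-decodable mean estimation [4].

Call a labelling *$(\sigma,\pi_*)$-admissible* if every class $y$ has prior at least $\pi_*$ and its mean $\mu_y$ satisfies
$$\mathrm E\big[e^{u\cdot(X-\mu_y)}\mid Y=y\big]\le e^{\sigma^2|u|^2/2}\quad\text{for all }u.$$

**Proposition 4.11.** *Let $C\log(2/\pi_*)\le K\le d$. There is a $K\times d$ matrix, depending only on $(P,\sigma,\pi_*,K)$, with the following property. Consider any admissible labelling with $m$ classes whose means are at least $\Delta$ apart. Projected FLD, with the true means, uniform model priors and spherical model covariance, has error at most*
$$m\,(4/\pi_*)^9\exp\Big(-\frac{K\Delta^2}{64\,d\sigma^2}\Big).$$

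*Proof.* Put $r^2=8\sigma^2\log(4/\pi_*)$, and consider all class means of all admissible labellings. Suppose that $\lfloor2/\pi_*\rfloor+1$ of them were pairwise at least $r$ apart. By the sub-Gaussian tail bound, each corresponding class would put at least half its mass in its own open Voronoi cell. These disjoint cells would each have $P$-measure at least $\pi_*/2$, which is impossible.

Hence the means have an $r$-net with at most $2/\pi_*$ points. By the Johnson–Lindenstrauss lemma [5], some $R$ with $K$ orthonormal rows multiplies every distance in the net by at least $\frac12\sqrt{K/d}$. For distinct classes of an admissible labelling it follows that
$$|R(\mu_y-\mu_{y'})|\ge\tfrac12\sqrt{K/d}\,\Delta-3r,$$
and so $|R(\mu_y-\mu_{y'})|^2\ge K\Delta^2/(8d)-9r^2$.

A point of class $y$ is at least as close to $R\mu_{y'}$ as to $R\mu_y$, after projection, with probability at most $\exp(-|R(\mu_y-\mu_{y'})|^2/(8\sigma^2))$. A union bound completes the proof. ∎

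For balanced classes, error $\delta$ is reached at $K=O\big((d\sigma^2/\Delta^2)\log(m/\delta)\big)$, provided that this $K$ lies in the stated range. This is the order found in [6] for the average random projection.

## 5. CONCLUSIONS

For a fixed data distribution, choosing the labels after seeing a Gaussian projection gives an adversary little power over the Bayes error. Enlarging the projection by a factor $O(\gamma^{-2})$ limits the additive loss to $\gamma$ for every labelling, and this factor is optimal in the worst case. A further logarithmic factor gives a relative guarantee.

The main theorems concern the Bayes error. They do not bound the number of labelled examples, or the computation, needed to approach it. The deterministic matrices are shown to exist, but we give no efficient way to find or certify them. We also do not know whether the logarithmic factor in Theorem 4.8(b) must multiply $k$.

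## 7. APPENDIX

We prove Lemma 4.6. Set $Z=1$ if $|I|>n/4$ or if $\nu$ is not regular. Then (4.6) is immediate on that event. By Hoeffding's inequality and Lemma 4.5, the event has probability at most $e^{-n/32}+2e^{-n}$.

Otherwise there are $n'\ge3n/4$ unread rows $v_i$. Given $O_{a,\beta}$, they are independent standard Gaussian vectors. We write $\operatorname{avg}_i$ for the average over them.

### 7.1 Scheme B

**Step 1: quantisation.** Let $M=\lceil e^{\lambda n/100}\rceil$. Quantise $y=g\cdot X+\tau W$ using intervals of length $M^{-2}$ on $[-M,M]$, together with one bin for the remainder. There are at most $3M^3$ bins. Write $[y]$ for the bin of $y$, and $\operatorname{gain}_*(g)$ for the gain from observing it. Then $\operatorname{gain}_*(g)\le\operatorname{gain}_\tau(g)$. We claim that, for regular $\nu$,
$$\mathrm E_g\big[\operatorname{gain}_\tau(g)-\operatorname{gain}_*(g)\big]\le C/M.\tag{7.1}$$

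Let $p^f(y)=\int f(x)\varphi_{\tau^2}(y-g\cdot x)\,d\nu(x)$, and define $p^1$ in the same way. A Gaussian convolution gives
$$\mathrm E_g\|\partial_yp^f\|_2^2=\frac1{\sqrt{2\pi}}\iint\frac{\langle f(x),f(x')\rangle}{(|x-x'|^2+2\tau^2)^{3/2}}\,d\nu\,d\nu\le C,$$
by regularity. The same holds for $p^1$.

The difference of the gains is $\mathrm E\,|\mathrm E[f\mid y]-\mathrm E[f\mid[y]]|^2$, which is at most $2\,\mathrm E\,|\mathrm E[f\mid y]-\mathrm E[f\mid[y]]|$. Compare $p^f$ and $p^1$ with their averages on each interval. This shows that $[-M,M]$ contributes at most
$$2M^{-2}\int_{-M}^M\big(|\partial_yp^f|+|\partial_yp^1|\big)\,dy\le2M^{-2}\sqrt{2M}\,\big(\|\partial_yp^f\|_2+\|\partial_yp^1\|_2\big).$$
The remaining bin has probability at most $2/M^2$, on average over $g$. This proves (7.1).

**Step 2: an operator inequality.** On $L^2(\nu)$ define $Q_g\phi=\mathrm E\big[\mathrm E[\phi(X)\mid[y]]\mid X\big]$. This is a positive semidefinite contraction of rank at most $3M^3$, and it fixes the constants. If $\phi_j$ are the coordinates of $f-\mathrm E_\nu f$, then
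$$\operatorname{gain}_*(g)=\sum_j\langle\phi_j,Q_g\phi_j\rangle.$$

First compress these operators to a finite-dimensional subspace containing the constants. Put $Q=\mathrm E_gQ_g$ and $H=(Q+\lambda)^{-1/2}$. The matrices $M_i=H(Q-Q_{v_i})H$ are centred and satisfy
$$\lambda_{\max}(M_i)\le1,\qquad\mathrm EM_i^2\preceq\lambda^{-1}HQH.$$
For $U=n'\lambda^{-1}HQH$ we have $\|U\|\le n'/\lambda$. Since $\|Q\|=1$, we also have $\operatorname{tr}U/\|U\|\le6M^3/\lambda$.

Apply Lemma 4.4 with $t=n'/2$. Except with probability $24M^3\lambda^{-1}e^{-n'\lambda/10}$, it gives $Q-\operatorname{avg}_iQ_{v_i}\preceq(Q+\lambda)/2$, that is,
$$Q\preceq2\operatorname{avg}_iQ_{v_i}+\lambda.\tag{7.2}$$
The condition on $t$ holds when $n'\lambda\ge10$, and otherwise the probability bound is trivial.

Along an increasing sequence of subspaces with dense union, the failure events increase. So the same bound holds on all of $L^2(\nu)$. By the choice of $M$, it is at most $C\lambda^{-1}e^{-c\lambda n}$.

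Set $Z=1$ if (7.2) fails, and $Z=C/M$ otherwise. Combining (7.1) and (7.2) gives (4.6).

### 7.2 Scheme A

Let $b$ and $\Sigma$ be the mean and covariance of $\nu$, and put $\xi=X-b$. Define
$$\mathcal E(\nu)=\operatorname{tr}\Sigma^2+\operatorname{Var}_\nu|X|^2+\mathrm E_\nu\big(|\xi|^2-\operatorname{tr}\Sigma\big)^4+\frac1n.$$
We use the identity
$$|\xi|^2-\operatorname{tr}\Sigma=\big(|X|^2-\mathrm E_\nu|X|^2\big)-2\,b\cdot\xi.\tag{7.3}$$

**Step 1: $\mathrm E\,\mathcal E(\nu)\le C/n$.** Condition on $I$. Let $\mathcal G_j$ be generated by the readings of rows of $G$, the readings of the $v_i$ with $i\in I$, and the readings $(u_i,y_i)$ for $i\le j$. For the analysis, add one extra coarse reading with index $2n+1$.

Let $b_j$ and $\Sigma_j$ be the posterior mean and covariance given $\mathcal G_j$, so that $b=b_N$. The martingale $(b_j)$ satisfies $\sum_j\mathrm E|b_{j+1}-b_j|^2\le1$. As $N$ is uniform on $n$ consecutive values, the increment over a window of length $w$, at a fixed offset from $N$, has mean square at most $w/n$.

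*First term.* Linear regression on the next reading, followed by Cauchy–Schwarz, gives
$$\mathrm E\big[|b_{j+1}-b_j|^2\mid\mathcal G_j\big]\ge\mathrm E_g\frac{|\Sigma_jg|^2}{1+g^T\Sigma_jg}\ge\frac{(\operatorname{tr}\Sigma_j^2)^2}{(1+\operatorname{tr}\Sigma_j)\operatorname{tr}\Sigma_j^2+2\operatorname{tr}\Sigma_j^3}\ge\frac{\operatorname{tr}\Sigma_j^2}4.$$
Hence $\mathrm E\operatorname{tr}\Sigma^2\le4/n$.

*Second term.* The statistic $n^{-1}\sum_{i\le n}(y_i^2-1)$ estimates $|X|^2$ with mean squared error at most $8/n$. Hence $\mathrm E\operatorname{Var}_\nu|X|^2\le8/n$.

*Third term.* Given $N$, let $z$ be a $\mathcal G_{N-w}$-measurable vector and put
$$\hat z=\frac1w\sum_{N-w<i\le N}(z\cdot u_i)\,y_i.$$
Given $X$ and $\mathcal G_{N-w}$, the summands are independent, with mean $z\cdot X$ and fourth moment at most $C|z|^4$. Thus $\mathrm E(z\cdot X-\hat z)^4\le C\,\mathrm E|z|^4/w^2$.

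Centring $z\cdot X-\hat z$ conditionally on $\mathcal G_N$ produces $z\cdot\xi$, and at most doubles the $L^4$ norm. So
$$\mathrm E(z\cdot\xi)^4\le C\,\mathrm E|z|^4/w^2.\tag{7.4}$$

Now write
$$b=b_{N-n}+\sum_{w=1,2,4,\dots,n/2}(b_{N-w}-b_{N-2w})+(b_N-b_{N-1}).$$
Every term has length at most $2$. By (7.4), the inner product of $\xi$ with the first term has fourth moment at most $C/n^2$. For the term indexed by $w$ the bound is $C/(nw)$. For the last term it is $C/n$, directly from $|\xi|\le2$.

Summing $L^4$ norms gives $\mathrm E(b\cdot\xi)^4\le C/n$. By (7.3) and the bound on the second term, the third term also has expectation at most $C/n$.

**Step 2: a fine reading gives essentially linear information.** We show that, for regular $\nu$ and all $f\in\mathcal F$,
$$\mathrm E_g\operatorname{gain}_\tau(g)\le C\|\operatorname{Cov}_\nu(X,f)\|_F^2+C\,\mathcal E(\nu).\tag{7.5}$$

Centre $f$ under $\nu$, so that $|f|\le2$. Regularity gives $2\operatorname{tr}\Sigma=\iint|x-x'|^2\,d\nu\,d\nu\ge t_0^2/2$. Hence $V=\operatorname{tr}\Sigma+\tau^2$ lies in $[t_0^2/4,\,2]$. For points $x,x'$, with $\xi=x-b$ and $\xi'=x'-b$, put
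$$\alpha=\frac{|\xi|^2-\operatorname{tr}\Sigma}V,\qquad\alpha'=\frac{|\xi'|^2-\operatorname{tr}\Sigma}V,\qquad\rho=\frac{\xi\cdot\xi'}V.$$
These are bounded by an absolute constant. Under $\nu\otimes\nu$ they have mean zero, and $\mathrm E\rho^2=\operatorname{tr}\Sigma^2/V^2$.

Normalise the reading to $t=(g\cdot\xi+\tau W)/\sqrt V$, and let $L_g(t\mid x)$ be its conditional density. Put
$$c_0=t_0^2/16,\qquad A=\{x:|\alpha|\le c_0\},\qquad T=c_0^{-1}\sqrt{\log n}.$$
The event $F=\{X\in A,\ |t|\le T\}$ satisfies $\Pr[F^c]\le C\,\mathcal E(\nu)$, where we average over $g$. For $\phi=f$ or $\phi=1$, define
$$p^\phi(t)=\int_A\phi(x)L_g(t\mid x)\,d\nu(x),\qquad\mathcal Q(\phi)=\mathrm E_g\int_{-T}^T\frac{|p^\phi|^2}{\varphi_1}\,dt.$$

Splitting $f$ according to $F$ gives
$$\mathrm E_g\operatorname{gain}_\tau(g)\le8\Pr[F^c]+2\,\mathrm E_g\int_{-T}^T\frac{|p^f|^2}{p^1}\,dt.$$
Consider separately $p^1\ge\varphi_1/2$ and $p^1<\varphi_1/2$, and use $|p^f|\le2p^1$. This gives
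$$\frac{|p^f|^2}{p^1}\le\frac{2|p^f|^2+8(p^1-\varphi_1)^2}{\varphi_1}.$$
Expanding the last square, we obtain
$$\mathrm E_g\operatorname{gain}_\tau(g)\le4\mathcal Q(f)+16\big(\mathcal Q(1)-1\big)+40\Pr[F^c].\tag{7.6}$$

Averaging over $g$ shows that $\mathcal Q(\phi)=\iint\langle\phi(x),\phi(x')\rangle\,\kappa\,d\nu\,d\nu$, where
$$\kappa=\mathbf 1_A(x)\mathbf 1_A(x')\int_{-T}^T\frac{\varphi_\Gamma(t,t)}{\varphi_1(t)}\,dt,\qquad\Gamma=\begin{pmatrix}1+\alpha&\rho\\\rho&1+\alpha'\end{pmatrix}.$$
In the notation of Lemma 4.3, $D=2+\alpha+\alpha'-2\rho\ge|x-x'|^2/2$. We claim that
$$\Big|\kappa-1-\rho-\frac{\alpha\alpha'}2\Big|\le C\Big(\rho^2+\alpha^4+\alpha'^4+\frac1n\Big)+Cn^C\,\frac{\mathbf 1\{|x-x'|\le t_0\}}{|x-x'|}.\tag{7.7}$$
There are three cases.

- *One of $x,x'$ lies outside $A$.* Then $\kappa=0$, the left side is bounded, and $\alpha^4+\alpha'^4\ge c_0^4$.

- *Both lie in $A$ and $|x-x'|\le t_0$.* Lemma 4.3 gives $\kappa\le e^{T^2/2}D^{-1/2}\le Cn^C/|x-x'|$.

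- *Both lie in $A$ and $|x-x'|>t_0$.* Then $1-\rho=(D-\alpha-\alpha')/2\ge3c_0$, so
$$\Lambda:=D-\det\Gamma=(1-\rho)^2-\alpha\alpha'\ge8c_0^2.$$
By Lemma 4.3, the integral over the whole line is $\Lambda^{-1/2}$. The integrand is proportional to a centred Gaussian density of variance $\det\Gamma/\Lambda\le1/(2c_0^2)$. Truncation at $\pm T$ therefore changes the integral by at most $C/n$. Taylor expansion in $(\rho,\alpha\alpha')$, on the compact convex region $-C\le\rho\le1-3c_0$, $|\alpha\alpha'|\le c_0^2$, gives
$$\Lambda^{-1/2}=1+\rho+\alpha\alpha'/2+O(\rho^2+\alpha^2\alpha'^2).$$

This proves (7.7). By regularity, its right side integrates to at most $C\,\mathcal E(\nu)$. Hence $\mathcal Q(1)\le1+C\,\mathcal E(\nu)$ and
$$\mathcal Q(f)\le\frac{\|\operatorname{Cov}_\nu(X,f)\|_F^2}V+\frac{|\mathrm E_\nu\alpha f|^2}2+C\,\mathcal E(\nu).$$
By (7.3) and $|b|\le1$,
$$|\mathrm E_\nu\alpha f|^2\le C\operatorname{Var}_\nu|X|^2+C\|\operatorname{Cov}_\nu(X,f)\|_F^2.$$
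Substituting into (7.6) proves (7.5).

**Step 3: the unread rows capture the linear information.** Put $\psi(v)=\Sigma^{1/2}v/\sqrt{1+v^T\Sigma v}$, so that $|\psi|\le1$. For each coordinate $f_j$, we can write $\operatorname{Cov}_\nu(X,f_j)=\Sigma^{1/2}w_j$ with $|w_j|^2\le\operatorname{Var}_\nu f_j$. In particular $\sum_j|w_j|^2\le1$. Linear regression gives
$$\operatorname{gain}_1(v)\ge\sum_j(\psi(v)\cdot w_j)^2.$$

For standard Gaussian $v$ and $z=\Sigma^{1/2}w\ne0$, two applications of Cauchy–Schwarz give
$$\mathrm E|\psi(v)\cdot w|\ge\frac{(\mathrm E|v\cdot z|)^2}{\mathrm E\big[|v\cdot z|\sqrt{1+v^T\Sigma v}\big]}\ge\frac{|z|}3.$$
Define
$$\Xi=\sup_{|w|\le1}\Big|\operatorname{avg}_i|\psi(v_i)\cdot w|-\mathrm E|\psi(v)\cdot w|\Big|.$$
Let $\epsilon_i$ be independent random signs. Symmetrisation and the contraction principle ([12], Theorem 4.12) yield
$$\mathrm E[\Xi^2\mid O_{a,\beta}]\le16\,\mathrm E\big[|\operatorname{avg}_i\epsilon_i\psi(v_i)|^2\mid O_{a,\beta}\big]\le16/n'.$$

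For every $w$ we have
$$|\Sigma^{1/2}w|^2\le18\operatorname{avg}_i(\psi(v_i)\cdot w)^2+18\,\Xi^2|w|^2.$$
Summing over $w=w_j$ gives
$$\|\operatorname{Cov}_\nu(X,f)\|_F^2\le18\operatorname{avg}_i\operatorname{gain}_1(v_i)+18\,\Xi^2.$$

Together with (7.5), this proves (4.6) with $\lambda=0$ and $Z=C(\mathcal E(\nu)+\Xi^2)$. Step 1 and the bound on $\Xi$ give $\mathrm EZ\le C/n$. ∎
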